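# Staged Congestion and Negative-Cost Majority Attacks from the Outside

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gans and Halaburda (2023) show that a majority attack on a Proof of Work blockchain can have a negative cost, unless the attacker uses only outside hash power. We remove this exception and determine how negative the cost can be. The attacker crowds the public chain with its own high-fee transactions, collects the higher bids that users send in response, and cancels its own fees when it replaces the chain. We study a pay-as-bid fee market with many small users, holding difficulty, the exchange rate and honest hash power fixed. The attacker chooses the pattern of congestion, which users forecast correctly. If users suspect nothing, its gain per block can approach the entire user surplus, which can be an arbitrarily large multiple of monopoly revenue. If users bid once and put probability $\varepsilon$ on the congestion being staged, we find the largest gain exactly. For smooth demand with negative slope, users then retain a surplus of order $1/\ln(1/\varepsilon)$. If they can raise their bids while waiting, they retain a surplus of order only $\sqrt{\varepsilon}$.

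## 1 Introduction

The blockchain designed by Nakamoto (2008) can be rewritten by anyone who commands more hash power than the honest miners. Its security therefore depends on what such a majority attack costs. Budish (2025) points out that the attacker keeps the rewards on the chain it builds, so the net cost can be zero.

Gans and Halaburda (2023) show that the cost can be negative. An incumbent who withdraws from the public chain makes block space scarcer and earns more in fees per block. They find one exception. An attacker who brings only outside hash power leaves the public chain unchanged, gives users no reason to bid more, and at best breaks even. Their analysis raises two questions: whether an attacker really needs inside hash power to profit from fees, and how far below zero the cost can go.

Our answers start from the fact that the attacker knows the public chain will be discarded. Any fee it pays there is refunded. It can therefore create congestion for free, by sending transactions that compete with those of real users. Users raise their bids to improve their chance of confirmation, and those signed bids are also valid on the attacking chain.

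This earns more than a restriction of capacity does. A monopolist who raises the price loses the users it excludes. The attacker excludes users on one chain and charges them on the other.

We work with a pay-as-bid market with many small users. Difficulty, the exchange rate and honest hash power are fixed, and users correctly forecast the congestion that the attacker chooses. Let $R+\Phi$ be the benchmark reward and fees per block, and let $S$ be the users' surplus per block. Outside hash power costs $\kappa\ge1$ times as much as incumbent hash power. When users respond only to the public chain, as Gans and Halaburda assume, an outside attack with negative cost exists if and only if
$$\kappa<1+\frac{S}{R+\Phi}.$$
The blockchain need not be congested before the attack.

Suspicion gives users limited protection. Suppose they bid once and put probability $\varepsilon$ on the congestion being staged. Proposition 1 shows that $S$ is then replaced by an amount $\Gamma(\varepsilon)$, which we compute for every continuous, strictly decreasing demand curve with bounded values. For linear demand,
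$$\Gamma(\varepsilon)=\frac{\ln(1/\varepsilon)}{2+\ln(1/\varepsilon)}\,S.$$
Users who think that one episode in ten is staged still lose more than half of their surplus. Proposition 2 shows that letting users watch fees and raise their bids makes matters worse for small $\varepsilon$: with smooth demand of negative slope, they retain a surplus of order exactly $\sqrt\varepsilon$. Proposition 3 derives suspicion from Bayes' rule in a game with a single episode of congestion. It finds the largest share of staged episodes that an equilibrium can sustain.

Several ingredients have precedents. The closest attack is that of Teutsch, Jain and Saxena (2016), who divert miners with prizes posted on a chain that the attacker then overtakes. The idea that spending on a doomed branch is free appears there, and Bonneau (2016) and Liao and Katz (2017) use related branch-specific payments as bribes. Those payments are aimed at miners, whereas ours act on users' bids. Carlsten et al. (2016) and Daian et al. (2020) study forks that capture value already present in past blocks.

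The suspicion that miners send spam to raise fees is folklore, and fake transactions are a standard concern in fee design (Basu et al., 2019). Komo, Kominers and Roughgarden (2024) study shill bidding in auctions and discuss work by Zeng on shills that raise perceived competition. Pay-as-bid rules are known to withstand important forms of seller manipulation (Akbarpour and Li, 2020). In particular, Roughgarden (2021) shows that a myopic miner facing given bids gains nothing from fake transactions, under either pay-as-bid or EIP-1559. Our attacker changes the bids, so that guarantee does not cover it.

Finally, with one-time bids the attacker's problem has the form faced by a seller who is more patient than her buyers. It is known that such a seller can beat a single posted price (Landsberger and Meilijson, 1985; Correa, Escobar and Perlroth, 2018; Vanunts and Drutsa, 2019). Our contribution is to show that a private chain puts an outside attacker in this position, and to prove matching bounds on what it gains.

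Section 2 sets out the benchmark and Section 3 describes the attack. Section 4 contains the main results. Section 5 treats equilibrium suspicion, fee burning, finitely many users and entry, and Section 6 concludes.

## 2 Benchmark Without an Attack

The mining side is the linear-cost model of Gans and Halaburda. Honest miners supply hash power $H$ at a unit cost $c$ per unit of time. Difficulty is fixed at $D=\tau H$, and hash power $h$ finds blocks at Poisson rate $h/D$. A block pays a reward $R$ and fees $\Phi$, and free entry in the benchmark gives
$$cD=R+\Phi. \tag{1}$$
All agents are risk neutral and do not discount. The exchange rate is fixed.

As in their paper, a block has capacity $b$, is filled from the transactions that arrived since the previous block, and faces the average inflow. They take the bids as given. We derive the bids from users' values.

Each public block is preceded by a new *cohort*, a continuum of users with one transaction each. The mass of users with value at least $v$ is $Q(v)$. We assume that $Q$ is continuous, strictly decreasing on $[0,\bar v]$, and zero from $\bar v$ on. We call demand *smooth* if $Q$ has a continuous, strictly negative derivative on $[0,\bar v]$.

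A user with value $v$ submits a single bid $\varphi\in[0,v]$. She receives $v-\varphi$ if it is confirmed and zero otherwise. Honest miners confirm the highest bids.

Let $p$ be the market-clearing fee. It solves $Q(p)=b$ if $Q(0)>b$, and it is zero otherwise. In the benchmark equilibrium each user bids $\min\{v,p\}$, and those with $v\ge p$ are confirmed. Fees and user surplus per block are
$$\Phi=pb,\qquad S=\int_p^{\bar v}Q(v)\,dv.$$
We also write $\Delta=\bar v-p$ and
$$M=\max_{v\ge p}\,(v-p)Q(v).$$
A monopolist posting a single fee would collect at most $\Phi+M$.

Occasionally a cohort faces a *surge*: an additional mass $b$ of transactions offering a fee $\xi\ge p$. Users see that a surge is under way and know the distribution function $G$ of $\xi$, but they bid before learning $\xi$. Ties favor users. A bid $\varphi$ is therefore confirmed on the public chain with probability $G(\varphi)$. Genuine surges are rare. We neglect them in (1), and we assume that none occurs during an attack.

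## 3 Description of the Attack

The attacker, $A$, has no incumbent hash power and gains nothing from double-spending, so $V_{attack}=0$. It can hire outside hash power at unit cost $\kappa c$, where $\kappa\ge1$. By (1), its cost premium per block is
$$K=(\kappa-1)(R+\Phi).$$

In an *attack*, $A$ forks privately from the current public block. It chooses a bounded hash rate, which may depend on the history, and fills its blocks with any transactions sent since the fork. The attack ends when $A$ publishes a strictly longer chain. We require this to happen with probability one, after a finite expected time $\mathcal L$. Honest hash power stays at $H$. The *net cost* is $A$'s expected spending on hash power less its expected rewards and fees.

We give $A$ one more instrument: it can send transactions of its own. In particular, it can *stage* a surge with a distribution $G$ of its choice, and we assume that it holds enough coins to do so. All of these transactions descend from one coin, which $A$ pays to itself in its first private block. They are valid on the public chain and invalid on the attacking chain, so $A$ ultimately pays none of their fees. Until the attack ends, a staged surge looks exactly like a genuine one.

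Users put probability $\varepsilon\in[0,1)$ on a surge being staged. We call $\varepsilon$ their *suspicion*. If the surge is staged, they expect every bid of at least $p$ to be confirmed on the attacking chain, where all such bids fit. A user therefore maximizes $(v-\varphi)x(\varphi)$, where
$$x(\varphi)=\varepsilon+(1-\varepsilon)G(\varphi)\quad\text{for }\varphi\ge p, \tag{2}$$
and $x(\varphi)=0$ for $\varphi<p$.

The case $\varepsilon=0$ is the assumption in Section 4.5 of Gans and Halaburda. It is also what users believe in an equilibrium without attacks. The objective (2) has a second reading: a user who is outbid expects confirmation after the surge, and discounts that outcome by the factor $\varepsilon$.

If users bid $\beta(v)$, we define the cohort's *markup* as the total of $(\beta(v)-p)^+$ over its users. A private block that holds all of the cohort's bids of at least $p$ earns $\Phi$ plus the markup. Throughout, $\Lambda=\ln(1/\varepsilon)$.

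## 4 Costs of an Outside Attack

The attacker pays the premium $K$ on each block and collects a markup from each cohort. We first find the largest possible markup and then account for the race between the chains.

### 4.1 Linear demand

An example shows how the attack works. Let $Q(v)=a(\bar v-v)$, so that $S=a\Delta^2/2$ and $M=S/2$. Let $\varepsilon>0$ and $s=\Delta/(\Lambda+2)$. Choose $G$ so that
$$x(\varphi)=\min\{1,\ \varepsilon e^{(\varphi-p)/s}\}\quad\text{for }\varphi\ge p.$$
This probability reaches one at $\bar v-2s$. Below that point, the logarithm of a user's payoff has derivative $1/s-1/(v-\varphi)$. A user with $v>p$ therefore bids $v-s$, truncated to $[p,\bar v-2s]$. The markup is
$$\int_p^{\bar v-2s}Q(\varphi+s)\,d\varphi=\frac{\Lambda}{\Lambda+2}\,S. \tag{3}$$
This is about 26% of the surplus at $\varepsilon=0.5$, 54% at $\varepsilon=0.1$, and 70% at $\varepsilon=0.01$.

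Users bid close to their values because a small increase in the bid raises the chance of confirmation by a large proportion. That chance can rise only from $\varepsilon$ to one. The attacker thus has a budget of $\Lambda$, in logarithms, to spread across fee levels.

### 4.2 General demand

To move a user with value $v$ from $\varphi$ to $\varphi+d\varphi$, the attacker must spend $d\varphi/(v-\varphi)$ of this budget. Users with higher values move too, so it gains $Q(v)\,d\varphi$. Attaching a price $\lambda>0$ to the budget leads to the definitions
$$\psi_\lambda(\varphi)=\max_{\varphi<v\le\bar v}\Big(Q(v)-\frac{\lambda}{v-\varphi}\Big)^{+},\qquad \Psi(\lambda)=\int_p^{\bar v}\psi_\lambda(\varphi)\,d\varphi,$$
and
$$\Gamma(\varepsilon)=\inf_{\lambda>0}\Big\{\lambda\ln\frac1\varepsilon+\Psi(\lambda)\Big\}\quad\text{for }0<\varepsilon\le1,\qquad \Gamma(0)=S. \tag{4}$$

The first lemma shows that no manipulation of the public chain yields more than $\Gamma(\varepsilon)$. It does not require congestion to take the form of a surge, or users' forecasts to be right.

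**Lemma 1.** *Suppose that the users of a cohort best respond to a function $x:[0,\bar v]\to[0,1]$ with $x(p)\ge\varepsilon$. Then the markup is at most $\Gamma(\varepsilon)$.*

**Proof.** No user bids above her value, which settles the case $\varepsilon=0$. Let $\varepsilon>0$. Only users with $v>p$ contribute to the markup. Each of them can secure $\varepsilon(v-p)>0$, so $\beta(v)<v$ and $x(\beta(v))>0$.

Their bids are nondecreasing in value. Indeed, for $v<v'$, adding the two users' optimality conditions gives $x(\beta(v'))\ge x(\beta(v))$ whenever $\beta(v')<\beta(v)$. In that case user $v$ would strictly prefer $\beta(v')$, a contradiction.

Choose $p=v_0<v_1<\dots<v_J=\bar v$ with $Q(v_{i-1})-Q(v_i)=Q(p)/J$. Put $\beta_0=p$ and $\beta_i=\max\{\beta(v_i),p\}$. Then
$$(v_i-\beta_i)\,x(\beta_i)\ge(v_i-\beta_{i-1})\,x(\beta_{i-1}).$$
This is trivial if $\beta_i=\beta_{i-1}$, and otherwise it follows from the optimality of $\beta_i$ for $v_i$. Taking logarithms and summing,
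$$\sum_{i=1}^J\int_{\beta_{i-1}}^{\beta_i}\frac{d\varphi}{v_i-\varphi}\le\ln\frac{x(\beta_J)}{x(p)}\le\Lambda. \tag{5}$$

Users with values between $v_{i-1}$ and $v_i$ bid at most $\beta_i$. Summing by parts, the markup is therefore at most
$$\sum_{i=1}^J(\beta_i-\beta_{i-1})Q(v_{i-1})\le\sum_{i=1}^J\int_{\beta_{i-1}}^{\beta_i}Q(v_i)\,d\varphi+\frac{\Delta Q(p)}{J}.$$
For every $\lambda>0$ we have $Q(v_i)\le\psi_\lambda(\varphi)+\lambda/(v_i-\varphi)$. By (5), the markup is at most $\Psi(\lambda)+\lambda\Lambda+\Delta Q(p)/J$. Let $J\to\infty$ and take the infimum over $\lambda$. ∎

For linear demand, $\lambda=as^2$ gives $\Psi(\lambda)=a(\Delta-2s)^2/2$, and the bound equals (3). The example is therefore optimal. The next lemma shows that the bound is attained for every demand curve in our model.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is a surge $G_\varepsilon$ with the following properties, whichever best responses users choose. At suspicion $\varepsilon$ its markup equals $\Gamma(\varepsilon)$. At any suspicion $\varepsilon'\in[0,\varepsilon)$ its markup strictly exceeds $\Gamma(\varepsilon)$.*

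**Proof.** Lemma 3 in the Appendix provides $\lambda>0$, a fee $z\in(p,\bar v)$, and a nondecreasing function $w:[p,z]\to(p,\bar v]$. The difference $w(\varphi)-\varphi$ is bounded below by a positive constant, and
$$\int_p^z\frac{d\varphi}{w(\varphi)-\varphi}=\Lambda,\qquad \int_p^zQ(w(\varphi))\,d\varphi=\lambda\Lambda+\Psi(\lambda). \tag{6}$$
Define $G=G_\varepsilon$ on $[p,z]$ by
$$\varepsilon+(1-\varepsilon)G(\varphi)=\varepsilon\exp\int_p^\varphi\frac{du}{w(u)-u}.$$
By (6), $G$ rises continuously and strictly from zero to one.

Let suspicion be $\varepsilon'\le\varepsilon$, so that $x=\varepsilon'+(1-\varepsilon')G$. On $(p,z]$ put
$$\theta(\varphi)=\frac{G(\varphi)+\varepsilon'/(1-\varepsilon')}{G(\varphi)+\varepsilon/(1-\varepsilon)},\qquad \tilde w(\varphi)=(1-\theta(\varphi))\,\varphi+\theta(\varphi)\,w(\varphi).$$
The weight $\theta$ is nondecreasing and lies in $(0,1]$. Since $w$ is nondecreasing and $w(\varphi)>\varphi$, the function $\tilde w$ is nondecreasing. Moreover $\varphi<\tilde w(\varphi)\le w(\varphi)$, and the second inequality is strict if $\varepsilon'<\varepsilon$.

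On $(p,\min\{v,z\})$, the logarithm of the payoff $(v-u)x(u)$ is locally Lipschitz. Its derivative is almost everywhere
$$\frac1{\tilde w(u)-u}-\frac1{v-u}.$$
If $v>\tilde w(\varphi)$, the payoff is thus strictly increasing on $[p,\varphi]$, and the user bids at least $\varphi$. The markup is the integral over $\varphi>p$ of the mass bidding at least $\varphi$. Hence it is at least
$$\int_p^zQ(\tilde w(\varphi))\,d\varphi\ \ge\ \int_p^zQ(w(\varphi))\,d\varphi\ \ge\ \Gamma(\varepsilon).$$
The first inequality is strict if $\varepsilon'<\varepsilon$. If $\varepsilon'=\varepsilon$, Lemma 1 shows that the markup equals $\Gamma(\varepsilon)$. ∎

Lemma 4 in the Appendix shows that $\Gamma$ falls continuously and strictly from $S$ to zero as $\varepsilon$ rises from zero to one. For smooth demand, it also gives the surplus that users retain:
$$S-\Gamma(\varepsilon)\sim\frac{1}{\ln(1/\varepsilon)}\Big(\int_p^{\bar v}\sqrt{-Q'(v)}\,dv\Big)^2\quad\text{as }\varepsilon\to0. \tag{7}$$

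### 4.3 The lowest net cost

We can now bound the cost of every outside attack. We also give an attack that meets the bound, up to a term that does not grow with its length.

**Proposition 1.** *Suppose that users bid once and have suspicion $\varepsilon\in[0,1)$.*

*(i) Every outside attack has net cost at least*
$$\Big(\frac{\mathcal L}{\tau}+1\Big)\big(K-\Gamma(\varepsilon)\big).$$

*(ii) If $\varepsilon>0$, then for every $m>1$ there are attacks with hash power at most $mH$, arbitrarily large $\mathcal L$, and net cost*
$$\frac{\mathcal L}{\tau}\big(K-\Gamma(\varepsilon)\big)+K+\Phi.$$
*If $\varepsilon=0$, the same holds with $\Gamma(\varepsilon)$ replaced by a markup arbitrarily close to $S$.*

*(iii) An outside attack with negative net cost exists if and only if*
$$\kappa<1+\frac{\Gamma(\varepsilon)}{R+\Phi}.$$

**Proof.** Let $N$ and $N_A$ be the numbers of blocks found during the attack by the honest miners and by $A$. Blocks arrive at a rate equal to hash power divided by $D$. By optional stopping and (1), $\mathbb E[N]=\mathcal L/\tau$, and $A$'s expected spending is $\kappa(R+\Phi)\,\mathbb E[N_A]$.

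(i) At most $N+1$ cohorts bid during the attack. Each transaction pays at most $p+(\varphi-p)^+$ and is confirmed at most once on the attacking chain. Fees that $A$ pays to itself cancel. By Lemma 1, $A$ collects at most $N_A(R+\Phi)+(N+1)\Gamma(\varepsilon)$. Its net cost is thus at least $\mathbb E[N_AK-(N+1)\Gamma(\varepsilon)]$. Since $N_A\ge N+1$ and $K\ge0$, the bound follows.

(ii) Fix $n\ge1$. The attacker stages the surge $G_\varepsilon$ for every cohort. It waits for $n$ public blocks and then mines with hash power $mH$. Whenever it is behind, it works on its next block, say the $j$th, and fills it with the bids of at least $p$ from cohort $j$. Whenever it is level, it works on an empty block. It publishes as soon as it leads.

Once mining starts, the lead is a random walk with unit steps and drift $(m-1)/\tau$. It moves from $-n$ to $1$ in expected time $(n+1)\tau/(m-1)$. Hence
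$$\frac{\mathcal L}{\tau}=n+\frac{n+1}{m-1}.$$
The published chain has one empty block and $N$ blocks that each earn fees $\Phi+\Gamma(\varepsilon)$, by Lemma 2. The net cost is
$$\mathbb E[N+1]\,(K+\Phi)-\mathbb E[N]\,(\Phi+\Gamma(\varepsilon)),$$
as claimed. If $\varepsilon=0$, use $G_\eta$ for a small $\eta>0$. Its markup exceeds $\Gamma(\eta)$ by Lemma 2, and $\Gamma(\eta)\to S$ by Lemma 4.

(iii) The condition says that $K<\Gamma(\varepsilon)$. It is necessary by (i), and sufficient by (ii) with $n$ large. ∎

The threshold in (iii) is unchanged if $A$ may abandon an attack. An abandoned attack earns nothing, so the proof of (i) applies with $N+1$ counted only when the attack succeeds.

The attack need not be long. Suppose that $A$ stages surges only for the first $n$ cohorts, each with expected markup $\gamma$. Later cohorts then pay $\Phi$, and the same calculation gives a net cost of
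$$\frac{m(n+1)}{m-1}\,K+\Phi-n\gamma. \tag{8}$$
With $n=1$, users see a single surge, and with probability $(m/(m+1))^2$ only one public block is orphaned. For $\kappa=1$, this short attack has negative cost whenever $\gamma>\Phi$. On an uncongested blockchain, any positive markup is enough.

### 4.4 Users who can raise their bids

So far, users have bid once without seeing the surge's fee. In practice pending transactions are public, and a user can replace her transaction with one that pays more. One might expect this to protect users, since they can wait to see whether a high bid is needed.

Suppose that a cohort is present from the moment the previous public block appears. Each user with $v>p$ starts at the bid $p$. She may raise it, up to $v$, at any time before the next public block, and she cannot lower it.

A surge is now any process for the competing fee, together with any information that users receive about it. It has the same law whether it is staged or genuine, and no single user affects it. Let $\xi$ be the competing fee and $B$ the user's bid at the moment the block appears. She chooses her plan to maximize
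$$\mathbb E\big[(v-B)\big(\varepsilon+(1-\varepsilon)\mathbf 1\{B\ge\xi\}\big)\big], \tag{9}$$
and the attacker collects $B$.

**Proposition 2.** *Suppose that users can raise their bids and have suspicion $\varepsilon\in(0,1)$.*

*(i) There is a surge, with a publicly visible fee rising linearly in time, whose expected markup is at least*
$$S-b\Delta\sqrt{\frac{2\varepsilon}{1-\varepsilon}}.$$

*(ii) If demand is smooth and $-Q'\ge f_0>0$ on $[p,\bar v]$, every surge has expected markup at most*
$$S-\frac{f_0\Delta^2}{20}\sqrt\varepsilon.$$

**Proof.** (i) Let the fee be $p+\mu t/\tau$ at time $t$ after the previous public block. Then $\xi-p$ is exponential with mean $\mu$, and a plan is a nondecreasing function $B(\xi)\ge p$. Let $T=\{u\ge p:B(u)\ge u\}$ be the set of fee levels that the user matches.

Since bids cannot fall, $B(\xi)-p$ is at least the Lebesgue measure of $T\cap[p,\xi]$. Therefore
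$$\mathbb E[B-p]\ge\int_Te^{-(u-p)/\mu}\,du. \tag{10}$$
Also $v-B(u)\le v-u$ on $T$. The payoff (9) is thus at most
$$\varepsilon(v-p)+\int_T\Big(\frac{(1-\varepsilon)(v-u)}{\mu}-\varepsilon\Big)e^{-(u-p)/\mu}\,du.$$
Put $s=\mu\varepsilon/(1-\varepsilon)$. The integrand is positive for $u<v-s$ and negative for $u>v-s$. The plan $B(\xi)=\max\{p,\min\{\xi,v-s\}\}$ attains the largest value of this bound. So every optimal plan matches almost every level in $[p,v-s]$.

Adding (10) over users, the expected markup is at least
$$\int_p^{\bar v}Q(u+s)\,e^{-(u-p)/\mu}\,du\ \ge\ S-bs-\frac{b\Delta^2}{2\mu}, \tag{11}$$
where we used $Q\le b$ above $p$ and $e^{-y}\ge1-y$. Now take $\mu=\Delta\sqrt{(1-\varepsilon)/(2\varepsilon)}$.

(ii) Let $G$ be the distribution of $\xi$. Let $r(v)=\mathbb E[v-B]$ be the surplus that user $v$ retains under attack, and put $Z=\int_p^{\bar v}r(v)\,dv$. The expected markup is at most $S-f_0Z$. We bound $Z$ using two deviations available to users. Put $v^\circ=p+\Delta/2$ and $\delta=\Delta\sqrt\varepsilon/4$.

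First, a user with $v\ge v^\circ$ could bid $v^\circ$ at once and never change it. Her optimal payoff (9) is at most $r(v)$, so $r(v)\ge(v-v^\circ)G(v^\circ)$. Integrating over $[v^\circ,\bar v]$,
$$G(v^\circ)\le 8Z/\Delta^2.$$

Second, a user with $v\ge p+\delta$ could follow her plan but cap her bid at $v-\delta$. This raises the term $\varepsilon\,\mathbb E[v-B]$ in (9) by at least $\varepsilon(\delta-r(v))$. The other term falls only when $v-\delta<\xi\le B$, and then by at most $v-\xi$. Since her plan is optimal,
$$\varepsilon(\delta-r(v))\le\mathbb E\big[(v-\xi)\mathbf 1\{0\le v-\xi<\delta\}\big].$$
Integrate over $v\in[p+\delta,v^\circ]$, an interval of length at least $\Delta/4$. This gives
$$\varepsilon\Big(\frac{\delta\Delta}{4}-Z\Big)\le\frac{\delta^2}{2}\,G(v^\circ)\le\frac{4\delta^2Z}{\Delta^2}=\frac{\varepsilon Z}{4}.$$
Hence $Z\ge\delta\Delta/5=\Delta^2\sqrt\varepsilon/20$. ∎

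A block may arrive at any moment, so users keep pace with the rising fee until it comes close to their values. Each user leaves behind a signed bid at the level where she gave up, and the attacker collects all of these bids.

By (8), with $m$ and $n$ large, the net cost is negative whenever the expected markup exceeds $K$. The bound (11) also holds at $\varepsilon=0$. Against unsuspecting users, a fee that rises quickly enough therefore extracts almost all of $S$, and the attacker does not need to know the shape of demand.

### 4.5 Comparison with restricting capacity

The attack of Gans and Halaburda works by making block space scarce. In our model, a restriction that raises the clearing fee to $p'\ge p$ yields fees $p'Q(p')\le\Phi+M$ per interval $\tau$. Against unsuspecting users, staged congestion yields almost $\Phi+S$.

The ratio between the two is unbounded. Take $b=1$ and
$$Q(v)=\frac1{1+v}-\frac1{1+\bar v}.$$
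Then $\Phi=0$ and $M\le1$, while $S\ge\ln(1+\bar v)-1$.

Suspicion limits this advantage. With one-time bids, Lemma 4 gives
$$(1-\varepsilon)M\le\Gamma(\varepsilon)\le M\ln(1/\varepsilon).$$
The lower bound uses only a surge with a fixed, visible fee. That simple version of the attack requires no forecasting by users.

## 5 Model Extensions

In this section users again bid once.

### 5.1 Suspicion in equilibrium

If surges are staged often, users should come to expect it. Consider the following game for a single cohort. With probability $\pi\in(0,1)$ there is a genuine surge with distribution $G$. Otherwise $A$ chooses whether to stage a surge with the same $G$ and complete the short attack of Section 4.3, which we treat as a single move. By (8), this move earns the markup less
$$k=\frac{2m}{m-1}\,K+\Phi.$$
If $A$ attacks with probability $q$, Bayes' rule makes suspicion equal to the share of surges that are staged:
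$$\varepsilon=\frac{(1-\pi)q}{\pi+(1-\pi)q}.$$

**Proposition 3.** *Let $0<k<S$, and let $\varepsilon^*\in(0,1)$ solve $\Gamma(\varepsilon^*)=k$.*

*(i) For every $G$ and $\pi$, the share of staged surges is at most $\varepsilon^*$ in every perfect Bayesian equilibrium.*

*(ii) If $G=G_{\varepsilon^*}$ and $\pi<1-\varepsilon^*$, an equilibrium exists, and the share is exactly $\varepsilon^*$ in every equilibrium.*

**Proof.** By Lemma 4, $\varepsilon^*$ exists and is unique. If $\varepsilon>\varepsilon^*$, Lemma 1 bounds the markup by $\Gamma(\varepsilon)<k$. Then $q=0$ and $\varepsilon=0$, a contradiction. This proves (i).

In (ii), if $\varepsilon<\varepsilon^*$, the markup exceeds $k$ by Lemma 2. Then $q=1$ and $\varepsilon=1-\pi>\varepsilon^*$, again a contradiction. Finally, some $q\in(0,1)$ gives $\varepsilon=\varepsilon^*$. At this $q$ the markup equals $k$, so $A$ is willing to randomize. ∎

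In the equilibrium of (ii), users' suspicion removes the attacker's profit, but attacks must occur to sustain that suspicion. For linear demand,
$$\varepsilon^*=\exp\Big(-\frac{2k}{S-k}\Big),$$
which tends to one as $k$ tends to zero.

### 5.2 Burning a base fee

Burning fees ordinarily makes fake transactions expensive. It does not do so here, because a burn on the public chain is reversed along with that chain.

Consider a Proof of Work blockchain with a base fee $\rho<\bar v$ that is burned, as in EIP-1559. Let $b$ be the maximum block size, and suppose that $Q(\rho)\le b$, so that benchmark tips are zero. The base fee depends only on earlier blocks. It is therefore the same for the first block on both branches.

The first cohort thus bids tips in our uncongested market, with demand $Q(v+\rho)$. Let $A$ run the short attack and leave its later blocks empty. For $\varepsilon\in(0,1)$, its net cost is
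$$\frac{2m}{m-1}(\kappa-1)R-\Gamma(\varepsilon),$$
where $\Gamma$ is computed for the shifted demand. This is negative when $\kappa$ is close enough to one.

### 5.3 Finitely many users

Nearly complete extraction does not depend on the continuum. Let a cohort consist of finitely many users, with independent values drawn from a continuous, strictly increasing distribution on $[0,\bar v]$. A block has $b$ slots, and the attacker confirms the $b$ highest real bids. Let $y(v)$ be the probability that fewer than $b$ other users have values above $v$. For $\varepsilon\in(0,1)$ put
$$X(v)=y(v)\,\varepsilon^{1-v/\bar v},\qquad \beta(v)=\int_0^v\Big(1-\frac{X(u)}{X(v)}\Big)du.$$
The function $\beta$ is continuous and strictly increasing from zero. We can therefore define a surge by $\varepsilon+(1-\varepsilon)G(\beta(v))=\varepsilon^{1-v/\bar v}$.

Suppose that the others bid according to $\beta$. A user with value $v$ who bids $\beta(u)$ expects confirmation with probability $X(u)$. Her payoff is $(v-u)X(u)+\int_0^uX$, which is largest at $u=v$ because $X$ is increasing. Bidding above $\beta(\bar v)$ does not help, so $\beta$ is an equilibrium.

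For $u\le v$ we have $X(u)/X(v)\le e^{-\Lambda(v-u)/\bar v}$, and hence $\beta(v)\ge v-\bar v/\Lambda$. In this equilibrium the attacker collects the total value of the confirmed transactions, less at most $b\bar v/\ln(1/\varepsilon)$.

### 5.4 Inside hash power and entry

Suppose that the public chain runs with hash power $gH$ throughout the attack, so that each cohort has demand $Q/g$. Let $\Phi_g$ and $\Gamma_g$ be the corresponding fees and maximal markup. For $\varepsilon\in(0,1)$, Lemma 2 gives the attacker $\Phi_g+\Gamma_g(\varepsilon)$ for each orphaned block.

If an incumbent withdraws, then $g<1$. On a congested blockchain $\Phi_g>\Phi$, which is the gain identified by Gans and Halaburda. Staged congestion adds $\Gamma_g(\varepsilon)$ to it.

If the high public fees attract honest miners, then $g>1$. An outside attacker with more than $gH$ still has a negative-cost attack whenever
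$$\Phi_g+\Gamma_g(\varepsilon)>\Phi+K,$$
by the calculation in Proposition 1(ii). When $\Phi=0$ and $\kappa=1$, this holds for every finite $g$.

Sufficiently strong entry does defeat our attack. None of its blocks earns more than the public block it replaces, since the honest miner could have chosen the same transactions. If entry kept the fees of every public block at $\Phi$, the attack could not have a negative cost.

## 6 Conclusion

An outside attacker can change users' bids, because it can spend freely on a chain that it will discard. In a pay-as-bid market with fixed honest hash power, this lets it take almost the whole surplus of unsuspecting users. Deterring it then requires a cost premium per block at least as large as that surplus. The relevant measure of the blockchain's exposure is what users would be willing to pay, which may be far more than the fees they are seen to pay.

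Our bounds hold suspicion fixed during an attack and give each cohort one chance at confirmation. They also leave out any response of the exchange rate. It remains open how much an attacker can extract when users queue over many blocks, learn from repeated reorganizations, and are served by honest miners who enter with a delay.

## Appendix

**Lemma 3.** *For every $\Lambda>0$ there are $\lambda>0$, $z\in(p,\bar v)$ and a nondecreasing $w:[p,z]\to(p,\bar v]$ that satisfy (6) and $w(\varphi)-\varphi\ge\lambda/Q(p)$.*

**Proof.** Let $M(\varphi)=\max_{v\ge\varphi}(v-\varphi)Q(v)$. This function is continuous and falls strictly from $M$ to zero on $[p,\bar v]$. For $\lambda\in(0,M]$, let $z_\lambda$ solve $M(z_\lambda)=\lambda$. Then $z_\lambda$ is continuous in $\lambda$, and $\psi_\lambda(\varphi)=0$ for $\varphi\ge z_\lambda$.

For $\varphi\in[p,z_\lambda]$, let $w_\lambda(\varphi)$ be the smallest maximizer of $Q(v)-\lambda/(v-\varphi)$ over $(\varphi,\bar v]$. The maximum is nonnegative. It therefore equals $\psi_\lambda(\varphi)$, and $w_\lambda(\varphi)-\varphi\ge\lambda/Q(p)$.

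We claim that maximizers are ordered. Let $v$ be a maximizer at $\varphi$ and $v'$ a maximizer at $\varphi'>\varphi$, and suppose that $v>v'$. Both are feasible in both problems, so
$$\frac{\lambda(v-v')}{(v-\varphi)(v'-\varphi)}\ \ge\ Q(v')-Q(v)\ \ge\ \frac{\lambda(v-v')}{(v-\varphi')(v'-\varphi')}.$$
The right side strictly exceeds the left, a contradiction. Thus $w_\lambda$ is nondecreasing, and the maximizer is unique for all but countably many $\varphi$.

Define
$$I(\lambda)=\int_p^{z_\lambda}\frac{d\varphi}{w_\lambda(\varphi)-\varphi}.$$
If $\lambda_j\to\lambda>0$, then $w_{\lambda_j}(\varphi)\to w_\lambda(\varphi)$ at every $\varphi<z_\lambda$ where the maximizer is unique. The integrands are bounded by $Q(p)/\lambda_j$, so $I$ is continuous by dominated convergence. Also $I(M)=0$.

Now let $\lambda\to0$, so that $z_\lambda\to\bar v$. For fixed $\varphi<v\le\bar v$ we have $Q(w_\lambda(\varphi))\ge Q(v)-\lambda/(v-\varphi)$. Since $Q$ is continuous and strictly decreasing, it follows that $w_\lambda(\varphi)\to\varphi$. By Fatou's lemma, $I(\lambda)\to\infty$.

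Hence some $\lambda\in(0,M)$ has $I(\lambda)=\Lambda$. Take $z=z_\lambda$ and $w=w_\lambda$. Integrating $Q(w(\varphi))=\psi_\lambda(\varphi)+\lambda/(w(\varphi)-\varphi)$ over $[p,z]$ gives the second equation in (6). ∎

**Lemma 4.**

*(i) For $0<\varepsilon\le1$, $(1-\varepsilon)M\le\Gamma(\varepsilon)\le M\ln(1/\varepsilon)$.*

*(ii) $\Gamma$ is continuous and strictly decreasing on $[0,1]$, with $\Gamma(0)=S$ and $\Gamma(1)=0$.*

*(iii) If demand is smooth, then (7) holds.*

**Proof.** (i) Since $\Psi(M)=0$, taking $\lambda=M$ in (4) gives the upper bound. For the lower bound, let $v^*$ attain $M$ and stage a surge with the fixed fee $\xi=p+(1-\varepsilon)(v^*-p)$. Every user with $v>v^*$ bids $\xi$, so the markup is at least $(1-\varepsilon)M$. Now apply Lemma 1.

(ii) As a function of $\Lambda$, the expression (4) is a finite infimum of affine functions. It is therefore concave, and continuous for $\Lambda>0$. Part (i) gives $\Gamma(1)=0$ and continuity at $\varepsilon=1$.

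By monotone convergence, $\Psi(\lambda)$ increases to $S$ as $\lambda\to0$. Since $\Psi$ is nonincreasing, for every $\lambda_0>0$ we have
$$\min\{\lambda_0\Lambda,\ \Psi(\lambda_0)\}\le\Gamma(\varepsilon)\le S.$$
Letting $\varepsilon\to0$ and then $\lambda_0\to0$ gives continuity at zero.

For $\varepsilon'<\varepsilon<1$, the markup of $G_\varepsilon$ at suspicion $\varepsilon'$ exceeds $\Gamma(\varepsilon)$ by Lemma 2. It is at most $\Gamma(\varepsilon')$ by Lemma 1. Together with (i), this shows that $\Gamma$ is strictly decreasing.

(iii) Write $f=-Q'$, which lies between positive constants $f_0$ and $f_1$, and put $C=\int_p^{\bar v}\sqrt{f(v)}\,dv$. For $\varphi<\bar v$,
$$Q(\varphi)-\psi_\lambda(\varphi)=\min\Big\{Q(\varphi),\ \min_{0<s\le\bar v-\varphi}\Big[Q(\varphi)-Q(\varphi+s)+\frac\lambda s\Big]\Big\}.$$
This is at most $(f_1+1)\sqrt\lambda$. To see this, take $s=\sqrt\lambda$ if it is feasible, and otherwise use $Q(\varphi)\le f_1\sqrt\lambda$.

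Fix $\varphi$ and let $\lambda\to0$. The minimizing $s$ tends to zero because $f\ge f_0$. So the expression, divided by $\sqrt\lambda$, tends to $2\sqrt{f(\varphi)}$. By dominated convergence, $S-\Psi(\lambda)=(2C+o(1))\sqrt\lambda$.

Finally,
$$S-\Gamma(\varepsilon)=\sup_{\lambda>0}\{S-\Psi(\lambda)-\lambda\Lambda\}.$$
Only $\lambda\le S/\Lambda$ can make the expression in braces nonnegative. As $\Lambda\to\infty$, the supremum is therefore $(C^2+o(1))/\Lambda$. ∎
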